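# Sharp Limits to Additivity for Wasserstein Sensitivity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensitivity measures based on optimal transport extend variance-based indices to the whole distribution of a multivariate response. Variance-based indices obey an exact chain rule: the importance of a group of inputs is the sum of the conditional importances of its members, taken in any order. We determine how much of this rule survives for the cost $\|y-y'\|^p$ on a Euclidean space, under a finite $p$-th moment. For two groups and $p=2$, we find the closure of the set of attainable marginal, conditional and joint importances. For $1<p\le2$, we construct models with independent inputs and a bounded scalar output in which the ratio of the joint importance to the sum approaches $2^p$. We prove that $2^p$ is never exceeded, whatever the number of inputs, their dependence and the output dimension. For the same exponents, the optimal factor in the opposite direction is $2n-1$ for $n$ inputs. For $p>2$, the first factor is unbounded and has order $n^{p/2-1}$.

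## 1 Introduction

Feature selection usually proceeds one input at a time. The analyst measures what a candidate adds to the inputs already chosen, and uses these increments to judge a whole group [Azadkia and Chatterjee, 2021]. For variance-based indices and for mutual information, this practice rests on a chain rule: the increments add up to the importance of the group.

Borgonovo, Figalli, Plischke and Savaré [n.d., 2025] define the importance of a group as the expected cost of transporting the marginal law of the output to its conditional law. They show that the resulting optimal transport (OT) measures vanish only under independence. For the quadratic cost, they isolate an advective part, which is the numerator of the generalized variance-based index of Gamboa et al. [2014]. This part obeys the chain rule. We ask how far the rule extends to the full measure.

Let $J_n$ be the importance of $n$ inputs under the cost $\|y-y'\|^p$, and let $S_n$ be the sum of their successive conditional importances. The triangle inequality gives $J_n\le n^{p-1}S_n$, and we are not aware of a better earlier bound. For $1<p\le 2$ and outputs with a finite $p$-th moment, we prove

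$$\frac{S_n}{2n-1}\le J_n\le 2^pS_n, \tag{1}$$

and we construct models showing that neither side can be improved. The left constant is optimal for each $n$. The right constant is the smallest one valid for all $n$. Both families of models have independent inputs and a bounded scalar output. Thus, for the quadratic cost, a sequential analysis can understate the importance of a group by a factor arbitrarily close to four, and never by more.

Section 2 discusses earlier work. Section 3 defines the conditional measures, settles the case of two groups for $p=2$ and gives the general inequalities. Section 4 constructs the extremal models and treats the remaining exponents. Section 5 illustrates the results on normal test cases, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Related Literature and Preliminaries

### 2.1 Wasserstein Distances and Martingales

For laws $\nu,\nu'$ on $\mathbb R^{n_Y}$ with finite $p$-th moments, $p\geq 1$, let

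$$W_p^p(\nu,\nu')=\min_{\pi\in\Pi(\nu,\nu')}\int\|y-y'\|^p\,\mathrm d\pi(y,y'),$$

where $\Pi(\nu,\nu')$ is the set of couplings and the norm is Euclidean. On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions. Optimal plans can be selected measurably [Villani, 2009, Corollary 5.22]. The optimal cost is jointly convex [Villani, 2009, Theorem 4.8], so that, for random laws $\lambda,\lambda'$ and a $\sigma$-field $\mathcal G$,

$$W_p^p\big(\mathbb E[\lambda|\mathcal G],\mathbb E[\lambda'|\mathcal G]\big)\le\mathbb E\big[W_p^p(\lambda,\lambda')\,\big|\,\mathcal G\big]. \tag{2}$$

The conditional laws of an output given more and more inputs form a measure-valued martingale. Beiglböck et al. [2017] study Wasserstein distances between such martingales. Here averaging means mixing the laws, in contrast with the horizontal martingales of Bertucci [2026].

The geometric results closest to (1) concern Markov type. Andoni et al. [2018] bound the displacement of stationary reversible Markov chains in Wasserstein space, and Zolotov [2016] shows that the $p$-Wasserstein space inherits the Markov type $p$ constant of the underlying space. These results do not cover conditional laws, whose evolution is neither stationary nor reversible. Our upper bound borrows the decomposition into a forward and a backward martingale of Lyons and Zheng [1988], applied to Markov type by Naor et al. [2006]. The new step is a coupling that makes this decomposition available.

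### 2.2 Sensitivity Measures and Chain Rules

Let $X_1,\dots,X_n$ take values in standard Borel spaces, and let $Y\in\mathbb R^{n_Y}$ satisfy $\mathbb E\|Y\|^p<\infty$. These assumptions hold throughout. The inputs may be dependent, and $Y$ may also depend on further inputs or on noise. For $\alpha\subseteq[n]=\{1,\dots,n\}$, we consider

$$\xi_\alpha=\mathbb E\big[W_p^p(\mathbb P_Y,\mathbb P_{Y|X_\alpha})\big], \tag{3}$$

which is the measure $\xi_\alpha^{W_p^p}$ of Borgonovo et al. [n.d., Remark 6]. Its normalized version is the Wasserstein correlation of Wiesel [2022], and Catalano and Lavenant [2025] survey related constructions. By (2), $\xi_\alpha$ increases with $\alpha$, a property established in Borgonovo et al. [2025].

Approximate chain rules are known in other settings. The squared Hellinger distance satisfies one with a universal constant [Jayram, 2009, Foster et al., 2024]. The union bound of Gao [2015] for successive quantum measurements has a similar form, also with constant four.

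## 3 Adding Inputs under Optimal Transport

We first define the conditional measures. We then consider two groups, and finally an arbitrary number of inputs.

### 3.1 Conditional OT-based Measures

**Definition 1.** *For disjoint $\alpha,\beta\subseteq[n]$, the importance of $X_\beta$ given $X_\alpha$ is*

$$\xi_{\beta|\alpha}=\mathbb E\big[W_p^p(\mathbb P_{Y|X_\alpha},\mathbb P_{Y|X_{\alpha\cup\beta}})\big].$$

*With $\nu_0=\mathbb P_Y$ and $\nu_k=\mathbb P_{Y|X_1,\dots,X_k}$, we write*

$$J_n=\xi_{[n]}=\mathbb E\big[W_p^p(\nu_0,\nu_n)\big],\qquad S_n=\sum_{k=1}^n\xi_{k|[k-1]}=\sum_{k=1}^n\mathbb E\big[W_p^p(\nu_{k-1},\nu_k)\big].$$

The quantity $\xi_{\beta|\alpha}$ is the measure (3) computed with $X_\alpha$ fixed and then averaged. It vanishes exactly when $Y$ and $X_\beta$ are conditionally independent given $X_\alpha$. For $p=2$, it is at least its advective part

$$\mathrm{Adv}_{\beta|\alpha}=\mathbb E\big\|\mathbb E[Y|X_{\alpha\cup\beta}]-\mathbb E[Y|X_\alpha]\big\|^2.$$

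Orthogonality of martingale increments gives

$$\mathrm{Adv}_{[n]}=\sum_{k=1}^n\mathrm{Adv}_{k|[k-1]}. \tag{4}$$

### 3.2 The Two-Group Case

**Theorem 2.** *Let $p=2$, and set $a=\xi_\alpha$, $b=\xi_{\beta|\alpha}$ and $c=\xi_{\alpha\cup\beta}$. Then*

$$c\ge a,\qquad |c-a-b|\le\sqrt{2ab}. \tag{5}$$

*Conversely, every nonnegative triple satisfying (5) is a limit of triples $(\xi_1,\xi_{2|1},\xi_{\{1,2\}})$ from deterministic models with three independent inputs and a scalar normal output.*

Regard $\sqrt a,\sqrt b,\sqrt c$ as the sides of a triangle. For the advective parts, the angle between the first two sides is a right angle. For the full measures, it ranges between $45^\circ$ and $135^\circ$. By the converse, every closed constraint on the three importances that holds for all models follows from (5).

In particular, the best constant in $J_2\le CS_2$ is $1+1/\sqrt2$. Iterating this bound gives a constant that grows with $n$, so longer sequences require another argument.

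### 3.3 The Many-Input Case

**Theorem 3.** *Let $1\le p\le2$. For every $n$ and $n_Y$,*

$$J_n\le2^pS_n\qquad\text{and}\qquad S_n\le(2n-1)J_n. \tag{6}$$

*If $p=2$ and $V=\mathbb E\|Y-\mathbb EY\|^2>0$, then also*

$$J_n\le\frac{4S_n}{1+S_n/V}. \tag{7}$$

**Corollary 4.** *Let $1\le p\le 2$.*

1. *If $\beta=\{i_1,\dots,i_r\}$ is disjoint from $\alpha$, then $\xi_{\beta|\alpha}\le2^p\sum_{k=1}^r\xi_{i_k|\alpha\cup\{i_1,\dots,i_{k-1}\}}$.*
2. *If the inputs are independent, then $\xi_\alpha\le2^p\sum_{i\in\alpha}\xi_{i|\alpha\setminus\{i\}}$.*

The first item is a guarantee for screening. Take $p=2$, and suppose that $X_\alpha$ has been retained and the other inputs are examined in any fixed order. If their successive conditional importances sum to $\eta$, then their joint importance given $X_\alpha$ is at most $4\eta$, however many they are. The second item is an Efron–Stein inequality for OT-based measures.

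## 4 Lower Bounds

This section shows that both constants in (6) are optimal for $1<p\le 2$. A single family of output laws serves both purposes.

### 4.1 A Family of Three-Point Laws

Let $D=\{(u,w):u\le\frac12,\ w\le\frac12,\ u+w\ge0\}$, and let $U$ be the uniform law on $[-1,1]$. For $(u,w)\in D$ and $0<\theta<1$, define

$$\lambda_{u,w}=\big(\tfrac12-u\big)\delta_{-1}+(u+w)\,\delta_0+\big(\tfrac12-w\big)\delta_1,\qquad \lambda^\theta_{u,w}=(1-\theta)\lambda_{u,w}+\theta U.$$

The coordinates $u$ and $w$ are the net masses that the center has received from the left and from the right.

**Lemma 5.**

1. *If two points of $D$ differ in one coordinate only, by $t$, the cost $W_p^p$ between the corresponding laws $\lambda^\theta$ is at most $\min\{|t|,(2|t|/\theta)^p\}$.*
2. *$W_p(\lambda_{u,w},\lambda^\theta_{u,w})\le2\theta^{1/p}$.*
3. *Let $(u_k,w_k)_{k=0}^n$ be a martingale in $D$ with a fixed starting point and finitely many paths. There is a deterministic model $Y=g(X_1,\dots,X_{n+1})\in[-1,1]$, with independent uniform inputs, for which $\nu_k=\lambda^\theta_{u_k,w_k}$ for $k=0,\dots,n$.*

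The first item contains the mechanism. A transfer of mass made in $L$ equal steps has total cost $O(L^{1-p})$. For $p>1$, slow transfers therefore contribute almost nothing to $S_n$.

### 4.2 Optimality of the Factor $2^p$

Fix integers $K\ge2$ and $L\ge1$, and let $m_j=K^{j-K}/2$ for $j=0,\dots,K$. We define a martingale started at $(u_0,w_0)=(0,m_0)$. It runs through phases $j=0,\dots,K-1$ of $L$ steps each, so that $n=KL$. Only $u$ moves in even phases, and only $w$ moves in odd phases. It is then enough to describe the central mass $m=u+w$.

- Phase $j$ starts from $m=m_j$.
- While $0<m\le m_j$, the mass either decreases to $m-m_j/L$ or jumps to $m_{j+1}$, with the probabilities that preserve its mean.
- After a jump, the process waits until the end of the phase.
- If $m$ reaches $0$, the process stays there forever.

Each jump carries mass from one endpoint to the center, at cost $1$ per unit. Most often, that mass then drains slowly to the opposite endpoint. The sum $S_n$ records essentially only the jump, whereas $J_n$ records a displacement of length $2$, at cost $2^p$ per unit. Occasionally the draining is interrupted by a much larger jump, which starts the same process in the other direction.

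**Theorem 6.** *Let $p>1$. For the models obtained from this martingale through Lemma 5,*

$$\liminf_{\theta\to0}\ \liminf_{L\to\infty}\ \frac{J_n}{S_n}\ge2^p\Big(1-\frac1K\Big)^3.$$

*Hence, for $1<p\le2$, the smallest constant $C$ such that $J_n\le CS_n$ for all models and all $n$ is $2^p$. This remains true if one allows only independent inputs and outputs in $[-1,1]$.*

These models rely on rare events, and their joint importance is small relative to the output variance. For $p=2$, this is unavoidable: by (7), $J_n/S_n\to4$ forces $J_n/V\to0$.

### 4.3 Optimality of the Factor $2n-1$

**Theorem 7.** *For $1<p\le2$ and each $n$, the supremum of $S_n/J_n$ over models with $J_n>0$ is $2n-1$. It is approached with independent inputs and outputs in $[-1,1]$.*

Thus a large sum of conditional importances does not certify that a group is important.

**Remark 8.** Atoms are not essential in Theorems 6 and 7. Adding independent noise $\tau G$ to $Y$, with $G$ standard normal, changes each $\xi_{\beta|\alpha}^{1/p}$ by at most $2\tau\|G\|_{L^p}$. Both constants are therefore also optimal among models whose conditional output laws have smooth positive densities.

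### 4.4 Other Exponents

Let $C_{p,n}$ be the smallest constant such that $J_n\le C_{p,n}S_n$ for all models.

**Proposition 9.** *We have $C_{1,n}=1$. For $p>2$,*

$$2^{-p}\,n^{p/2-1}\le C_{p,n}\le\big(4(p-1)\big)^p\,n^{p/2-1}.$$

Together with Theorem 6, this gives

$$\sup_nC_{p,n}=\begin{cases}1,&p=1,\\ 2^p,&1<p\le2,\\ \infty,&p>2.\end{cases}$$

The discontinuity at $p=1$ reflects the fact that splitting a transfer into small steps does not reduce its $W_1$ cost.

## 5 Analytical Test Cases

Suppose that $p=2$ and $Y=g(X_1,\dots,X_n)+\mathcal E$, with $\mathcal E$ independent of the inputs. Resampling the inputs while keeping $\mathcal E$ gives $J_n\le2\,\mathrm{Adv}_{[n]}$, and (4) yields $J_n\le2S_n$. This covers jointly normal models. Ratios above two therefore require residual uncertainty whose law depends on the inputs examined.

**Example 10.** Let $Y=X_1+\dots+X_n$, with independent standard normal inputs. Then $V=n$, $J_n=2n$ and

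$$S_n=n+\sum_{j=1}^n\big(\sqrt j-\sqrt{j-1}\big)^2=n+O(\log n).$$

The factor two is thus optimal under additive independent noise. The example also shows that (7) is asymptotically exact when $J_n$ takes its maximal value $2V$. Theorem 6 shows the same as $J_n/V\to0$.

**Example 11.** Consider the model $Y=4X_1-2X_2+X_3$ of Borgonovo et al. [n.d., Example 9], with jointly normal inputs of unit variance and pairwise correlation $0.5$. The successive conditional variances of $Y$ are $15$, $11/4$, $2/3$ and $0$. Table 1 follows from the formula for $W_2$ between normal laws.

Table 1: Sequential and joint importances in Example 11.

| $k$ | Advective part of step $k$ | Importance of step $k$ | $S_k$ | $J_k$ | $J_k/S_k$ |
|---|---|---|---|---|---|
| 1 | 12.25 | 17.15 | 17.15 | 17.15 | 1.00 |
| 2 | 2.08 | 2.79 | 19.95 | 23.68 | 1.19 |
| 3 | 0.67 | 1.33 | 21.28 | 30.00 | 1.41 |

The advective parts sum to $V=15$, as (4) requires. The joint OT-based importance exceeds the sum of the conditional ones by $41\%$.

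## 6 Conclusions

For $1<p\le2$, the chain rule of variance-based analysis extends to Wasserstein sensitivity measures as an inequality with optimal constant $2^p$. The opposite inequality necessarily loses a factor $2n-1$. For $p>2$, no constant independent of $n$ exists in the first inequality, so the quadratic cost is the highest power for which the screening guarantee of Corollary 4 is available.

We have not determined $C_{2,n}$ for fixed $n\ge3$, nor whether (7) is sharp between the two ends of its range. Chain rules for the entropic measures are a further direction.

## A Proofs

In the constructions below, every draw uses fresh randomness, and optimal plans are selected measurably.

*Proof of Theorem 2.* Rename $X_\alpha$ and $X_\beta$ as $X_1$ and $X_2$. The inequality $c\ge a$ follows from (2).

*Step 1: the second inequality.* For an $X_1$-measurable law $\lambda$ with finite expected second moment, put $\Gamma(\lambda)=\mathbb E[W_2^2(\lambda,\nu_2)]$. Then $\Gamma(\nu_0)=c$ and $\Gamma(\nu_1)=b$.

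Given $(X_1,X_2)$, draw $(Z,Y^*)$ from an optimal plan between $\lambda$ and $\nu_2$. The variables $Z$ and $X_2$ are conditionally independent given $X_1$. Set

$$B=\mathbb E[Y^*|X_1,Z],\qquad t=\mathbb E\|Y^*-B\|^2,\qquad x=\big(\mathbb E\|B-Z\|^2\big)^{1/2},$$

so that $\Gamma(\lambda)=t+x^2$. If $Z'$ is drawn from a kernel depending only on $(X_1,Z)$, then its law given $(X_1,X_2)$ depends only on $X_1$, and

$$\mathbb E\|Y^*-Z'\|^2=t+\mathbb E\|B-Z'\|^2. \tag{8}$$

First draw $Z'$ from the law of $Y^*$ given $(X_1,Z)$. Its law given $(X_1,X_2)$ is $\nu_1$, and (8) gives $b\le2t$.

Next let $\lambda'$ be another such law, and draw $Z'$ given $Z$ from an optimal plan between $\lambda$ and $\lambda'$. With $d=(\mathbb E[W_2^2(\lambda,\lambda')])^{1/2}$, equation (8) gives $\Gamma(\lambda')\le t+(x+d)^2$. Since $t\ge b/2$, the triangle inequality in $\mathbb R^2$ yields

$$\sqrt{\Gamma(\lambda')-b/2}\le\sqrt{(t-b/2)+(x+d)^2}\le\sqrt{\Gamma(\lambda)-b/2}+d.$$

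Applying this to $\nu_0$ and $\nu_1$, in both orders, we obtain

$$\Big|\sqrt{c-b/2}-\sqrt{b/2}\Big|\le\sqrt a.$$

This gives $c\le a+b+\sqrt{2ab}$. It also gives $c\ge a+b-\sqrt{2ab}$ when $a\le b/2$. When $a>b/2$, the latter bound follows from $c\ge a$.

*Step 2: the converse.* Triples with $b>0$ and $c>a$ are dense in the set (5), so consider one of them. Put $s=\sqrt{b/2}$ and $\sigma=(c-a)/(2s)>0$. By (5), $|\sigma-s|=|c-a-b|/(2s)\le\sqrt a$. We may thus choose $\mu$ with $\mu^2=a-(\sigma-s)^2$, and then

$$(a,b,c)=\big(\mu^2+(\sigma-s)^2,\ 2s^2,\ \sigma^2+\mu^2+s^2\big). \tag{9}$$

Let $\gamma=N(0,\sigma^2)$, and let $\rho$ be $N(\mu,s^2)$ conditioned on $[-T,T]$. The density $r=\mathrm d\rho/\mathrm d\gamma$ is bounded, so $\gamma_\varepsilon=(\gamma-\varepsilon\rho)/(1-\varepsilon)$ is a probability measure for small $\varepsilon$. Take independent inputs $X_1\sim\mathrm{Bernoulli}(\varepsilon)$, $X_2\sim\rho$ and $X_3\sim\gamma_\varepsilon$, and set

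$$Y=\varepsilon^{-1/2}\big(X_1X_2+(1-X_1)X_3\big)\sim N(0,\sigma^2/\varepsilon).$$

The inequality of Talagrand [1996] states that $W_2^2(\gamma,\gamma_\varepsilon)\le2\sigma^2\,\mathrm{KL}(\gamma_\varepsilon|\gamma)$. Bounding the entropy by the $\chi^2$ divergence gives

$$W_2^2(\gamma,\gamma_\varepsilon)\le\frac{2\sigma^2\varepsilon^2}{(1-\varepsilon)^2}\int(1-r)^2\,\mathrm d\gamma.$$

After the scaling by $\varepsilon^{-1/2}$, the event $X_1=0$ thus contributes $O(\varepsilon)$ to each importance. Consequently, as $\varepsilon\to0$,

$$(\xi_1,\xi_{2|1},\xi_{\{1,2\}})\to\Big(W_2^2(\gamma,\rho),\ 2\operatorname{Var}(\rho),\ \sigma^2+\int y^2\,\mathrm d\rho\Big).$$

As $T\to\infty$, this triple tends to (9). ∎

*Proof of Theorem 3.* Write $X=(X_1,\dots,X_n)$, and use $X_{<k}$ and $X_{\le k}$ for its initial segments.

*Step 1: a coupling.* Let $\pi_k$ be an optimal plan between $\nu_{k-1}$ and $\nu_k$, chosen as a function of $X_{\le k}$, and let $\bar\pi_k=\mathbb E[\pi_k|X_{<k}]$. Since $\mathbb E[\nu_k|X_{<k}]=\nu_{k-1}$, both marginals of $\bar\pi_k$ equal $\nu_{k-1}$.

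Let $P_k(X_{\le k},z,\cdot)$ and $R_k(X_{<k},z,\cdot)$ be the laws of the second coordinate given that the first equals $z$, under $\pi_k$ and $\bar\pi_k$ respectively. The first marginal of $\pi_k$ does not depend on $X_k$. Hence $R_k$ is the average of $P_k$ over the law of $X_k$ given $X_{<k}$.

Draw $Y_0\sim\nu_0$. Then, for $k=1,\dots,n$, draw in turn:

- $Z_k$, from the law under $\bar\pi_k$ of the first coordinate given that the second equals $Y_{k-1}$;
- $X_k$, from its law given $X_{<k}$;
- $Y_k$, from $P_k(X_{\le k},Z_k,\cdot)$.

The draws of the inputs ignore the other variables, so $X$ has the prescribed law. Conditionally on $X$, the sequence $Y_0,Z_1,Y_1,\dots,Z_n,Y_n$ is a Markov chain with the stated kernels. By induction, $(Z_k,Y_{k-1})\sim\bar\pi_k$ and $(Z_k,Y_k)\sim\pi_k$ given $X$. In particular, $(Y_0,Y_n)$ couples $\nu_0$ and $\nu_n$ given $X$, so that

$$J_n\le\mathbb E\|Y_n-Y_0\|^p. \tag{10}$$

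Set $A_k=(X_{<k},Z_k)$ and

$$\mathcal G_k=\sigma(X_{<k},Y_0,Z_1,\dots,Y_{k-1},Z_k),\qquad\mathcal H_k=\sigma(X,Z_k,Y_k,\dots,Z_n,Y_n).$$

The $\mathcal G_k$ increase and the $\mathcal H_k$ decrease. Let $\mathcal G_{n+1}=\mathcal H_0$ be generated by all the variables. We have

$$\mathrm{Law}(Y_k\,|\,\mathcal G_k)=R_k(A_k,\cdot)=\mathrm{Law}(Y_{k-1}\,|\,\mathcal H_k). \tag{11}$$

The first equality follows by averaging $P_k$ over the draw of $X_k$. The second is the Markov property given $X$, read backwards. In particular, $(A_k,Y_k)$ and $(A_k,Y_{k-1})$ have the same law, which we call $\rho_k$.

*Step 2: two martingales.* For $f=(f_1,\dots,f_n)$ with $f_k\in L^p(\rho_k;\mathbb C^{n_Y})$, put $\|f\|_p^p=\sum_k\int\|f_k\|^p\,\mathrm d\rho_k$ and

$$\mathcal Tf=\sum_{k=1}^n\big(f_k(A_k,Y_k)-f_k(A_k,Y_{k-1})\big).$$

The triangle inequality gives $\|\mathcal Tf\|_{L^1}\le2\|f\|_1$.

Let $\bar f_k=\int f_k(A_k,y)\,R_k(A_k,\mathrm dy)$. Then $\mathcal Tf=M-M'$, where

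$$M=\sum_{k=1}^n\big(f_k(A_k,Y_k)-\bar f_k\big),\qquad M'=\sum_{k=1}^n\big(f_k(A_k,Y_{k-1})-\bar f_k\big). \tag{12}$$

The $k$-th term of $M$ is $\mathcal G_{k+1}$-measurable and, by (11), has mean zero given $\mathcal G_k$. The $k$-th term of $M'$ is $\mathcal H_{k-1}$-measurable and has mean zero given $\mathcal H_k$. For $p=2$, the terms within each sum are therefore orthogonal. Centering does not increase their second moments, so

$$\mathbb E\|M\|^2\le\|f\|_2^2,\qquad\mathbb E\|M'\|^2\le\|f\|_2^2. \tag{13}$$

Hence $\|\mathcal Tf\|_{L^2}\le2\|f\|_2$.

The domain of $\mathcal T$ is the $L^p$ space of the disjoint union of the measures $\rho_k$. By the Riesz–Thorin theorem for vector-valued functions [Bergh and Löfström, 1976, Chapter 5], an operator of norm at most $2$ for $p=1$ and $p=2$ has norm at most $2$ for every $p\in[1,2]$.

Now take $f_k((x,z),y)=y-z$. Then $\mathcal Tf=Y_n-Y_0$ and $\|f\|_p^p=\sum_k\mathbb E\|Y_k-Z_k\|^p=S_n$. With (10), this proves $J_n\le2^pS_n$.

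*Step 3: the refinement.* Let $p=2$, keep this $f$, and translate the output so that $\mathbb EY=0$. Define $r\in[-1,1]$ by $\mathbb E\langle Y_0,Y_n\rangle=rV$. By (11), $\mathbb E\langle M,Y_0\rangle=0$ and $\mathbb E\langle M',Y_n\rangle=0$. Since $M'=M+Y_0-Y_n$, the Cauchy–Schwarz inequality and (13) give

$$V(1-r)=\mathbb E\langle M',Y_0-rY_n\rangle\le\sqrt{S_nV(1-r^2)}.$$

Thus $V(1-r)\le S_n(1+r)$, that is, $1-r\le2S_n/(V+S_n)$. By (10), $J_n\le2V(1-r)$, and (7) follows.

*Step 4: the reverse inequality.* For independent, identically distributed vectors $\Delta,\Delta'$ and $1\le p\le2$,

$$\mathbb E\|\Delta-\Delta'\|^p\le2\,\mathbb E\|\Delta\|^p. \tag{14}$$

This is immediate for $p=2$. For $p<2$, we argue as in von Bahr and Esseen [1965]. The function $\|x\|^p$ is a constant multiple of $\int(1-\cos\langle t,x\rangle)\|t\|^{-n_Y-p}\,\mathrm dt$, and the characteristic function $\varphi$ of $\Delta$ satisfies $1-|\varphi|^2\le2(1-\operatorname{Re}\varphi)$. Integrating gives (14).

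Fix $k\ge2$. Given $X_{\le k}$, draw $(Z,Y^*)$ from an optimal plan between $\nu_0$ and $\nu_k$, so that $Z$ is independent of $X_{\le k}$. Draw $Y'$ from the law of $Y^*$ given $(X_{<k},Z)$. Then $(Y',Y^*)$ couples $\nu_{k-1}$ and $\nu_k$ given $X_{\le k}$. Apply (14) to $Y^*-Z$ and $Y'-Z$, conditionally on $(X_{<k},Z)$, to obtain

$$\xi_{k|[k-1]}\le\mathbb E\|Y^*-Y'\|^p\le2\,\mathbb E\|Y^*-Z\|^p=2J_k\le2J_n.$$

The first term of $S_n$ is $J_1\le J_n$. Summing over $k$ completes the proof. ∎

*Proof of Corollary 4.* For item 1, apply Theorem 3 conditionally on $X_\alpha$ and take expectations. For item 2, assume without loss of generality that $\alpha=[n]$, and let $\nu^{(k)}$ be the law of $Y$ given $X_{[n]\setminus\{k\}}$. By independence, $\mathbb E[\nu^{(k)}|X_{\le k}]=\nu_{k-1}$. Also $\mathbb E[\nu_n|X_{\le k}]=\nu_k$. Then (2) gives $\xi_{k|[k-1]}\le\xi_{k|[n]\setminus\{k\}}$, and Theorem 3 applies. ∎

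*Proof of Lemma 5.* **Item 1.** Moving mass $(1-\theta)|t|$ over a unit distance gives the first bound. For the second, let $F,F'$ be the two distribution functions and $Q,Q'$ the quantile functions. We have $|F-F'|\le|t|$. The uniform component gives

$$F(y+h)\ge\min\{1,F(y)+\theta h/2\}\qquad\text{for }y\ge-1,\ h\ge0.$$

For $q\in(0,1)$, take $y=Q'(q)$ and $h=2|t|/\theta$. Then $F(y+h)\ge q$, so $Q(q)\le Q'(q)+h$. By symmetry, $|Q-Q'|\le2|t|/\theta$.

**Item 2.** At most mass $\theta$ has to move, over a distance of at most $2$.

**Item 3.** Generate the $k$-th step of the martingale from its past and the uniform variable $X_k$. Let $Y$ be the quantile function of $\lambda^\theta_{u_n,w_n}$ evaluated at $X_{n+1}$. The map $(u,w)\mapsto\lambda^\theta_{u,w}$ is affine, so $\nu_k=\mathbb E[\lambda^\theta_{u_n,w_n}|X_{\le k}]=\lambda^\theta_{u_k,w_k}$. ∎

*Proof of Theorem 6.* Each step changes one coordinate and preserves the mean of $u+w$, so $(u_k,w_k)$ is a martingale. If phase $j$ contains a jump, its moving coordinate increases over the phase by $m_{j+1}-m_j$. At the start of any phase that is reached, both coordinates are therefore at least their initial values, and in particular nonnegative. Since $0\le u+w\le m_K=\frac12$ at all times, the process stays in $D$.

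Phase $j$ ends with $m\in\{0,m_{j+1}\}$. By the martingale property, it ends at $m_{j+1}$ with conditional probability $m_j/m_{j+1}=1/K$. Thus phase $j$ is reached with probability $K^{-j}$.

*Upper bound on $S_n$.* Phase $j$ contains a jump with probability $K^{-j-1}$, and it contains at most one. By Lemma 5, this jump costs at most $m_{j+1}=K^{j+1}m_0$. There are at most $KL$ other steps. Each has size at most $1/(2L)$, and so costs at most $(L\theta)^{-p}$. Hence

$$S_n\le Km_0+KL^{1-p}\theta^{-p}. \tag{15}$$

*Lower bound on $J_n$.* For $1\le j\le K-1$, the process is absorbed at $m=0$ in phase $j$ with probability $K^{-j}(1-1/K)$. Suppose that this happens and that $j$ is even. The coordinate $w$ increased by $m_j-m_{j-1}$ over phase $j-1$ and has not moved since, so

$$w_n-w_0\ge m_j(1-1/K).$$

The law $\lambda_{u_0,w_0}$ gives mass $\frac12-w_0$ to the point $1$, while $\lambda_{u_n,w_n}$ gives mass $\frac12-w_n$ to the set $\{0,1\}$. Every coupling of these laws must therefore carry mass at least $w_n-w_0$ from $1$ to $-1$, at cost at least $2^pm_j(1-1/K)$. For odd $j$, the same argument applies with $u$ in place of $w$ and the endpoints exchanged. Summing over $j$,

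$$\mathbb E\big[W_p^p(\lambda_{u_0,w_0},\lambda_{u_n,w_n})\big]\ge2^p(K-1)m_0(1-1/K)^2=2^pKm_0(1-1/K)^3.$$

By item 2 of Lemma 5 and Minkowski's inequality,

$$J_n^{1/p}\ge2\big(Km_0(1-1/K)^3\big)^{1/p}-4\theta^{1/p}. \tag{16}$$

The right side does not depend on $L$. Letting $L\to\infty$ and then $\theta\to0$ in (15) and (16) gives the stated limit. Letting $K\to\infty$ and invoking Theorem 3 identifies the optimal constant. ∎

*Proof of Theorem 7.* Theorem 3 gives the upper bound. For the lower bound, fix $K\ge2$, put $h=K^{1-n}/2$, and take $0<\theta<h$. We apply Lemma 5 with $w_k=0$ for all $k$ and $u_0=\theta$.

With probability $1-\varepsilon$, let $u_1=\theta-\varepsilon(h-\theta)/(1-\varepsilon)$, and keep this value afterwards. It is positive for small $\varepsilon$. With probability $\varepsilon$, let $u_1=h$. On this second branch, for $k\ge2$, let $u_k=Ku_{k-1}$ with probability $1/K$ and $u_k=0$ otherwise. This defines a martingale in $[0,\frac12]$.

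For fixed $\theta$, item 1 of Lemma 5 shows that the first branch contributes $O(\varepsilon^p)=o(\varepsilon)$ to both $S_n$ and $J_n$. Conditionally on the second branch,

$$\mathbb E[u_n]=h,\qquad\mathbb E|u_k-u_{k-1}|=2h(1-1/K)\quad(2\le k\le n).$$

Moreover, $W_p^p(\lambda_{u,0},\lambda_{u',0})=|u-u'|$, because at least this much mass must move by at least one unit, and moving it by exactly one unit suffices. Let $\varepsilon\to0$ and then $\theta\to0$. By item 2 of Lemma 5,

$$J_n/\varepsilon\to h,\qquad S_n/\varepsilon\to h+2(n-1)h(1-1/K).$$

The ratio of the second limit to the first tends to $2n-1$ as $K\to\infty$. ∎

*Proof of Proposition 9.* For $p=1$, the triangle inequality gives $J_n\le S_n$, with equality when $Y=X_1$.

Let $p>2$. The coupling (10) and the decomposition (12), with $f_k((x,z),y)=y-z$, remain valid. The $k$-th terms of $M$ and $M'$ have $L^p$ norm at most $2\xi_{k|[k-1]}^{1/p}$. For martingale differences $d_k$ in a Hilbert space, the inequality of Burkholder [1988], followed by Hölder's inequality, gives

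$$\Big\|\sum_kd_k\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_k\|d_k\|^2\Big)^{1/2}\Big\|_{L^p}\le(p-1)\,n^{1/2-1/p}\Big(\sum_k\mathbb E\|d_k\|^p\Big)^{1/p}.$$

Apply this to $M$, and to $M'$ with its terms in reverse order. We obtain $J_n^{1/p}\le4(p-1)n^{1/2-1/p}S_n^{1/p}$, which is the upper bound.

For the lower bound, take the model of Example 10 and let $G$ be standard normal. Then $J_n=(2n)^{p/2}\,\mathbb E|G|^p$. The normal laws $\nu_{k-1}$ and $\nu_k$ have means that differ by $X_k$ and standard deviations that differ by at most $1$. Hence $W_p(\nu_{k-1},\nu_k)\le|X_k|+\|G\|_{L^p}$ and $S_n\le2^pn\,\mathbb E|G|^p$. Dividing gives the claim. ∎

## References

A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, 51(3):657–700, 2018.

M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Annals of Statistics*, 49(6):3070–3102, 2021.

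M. Beiglböck, A. M. G. Cox, M. Huesmann, and S. Källblad. Measure-valued martingales and optimality of Bass-type solutions to the Skorokhod embedding problem. arXiv:1708.07071, 2017.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

C. Bertucci. Wasserstein spaces have the Radon-Nikodym property. arXiv:2609.12028, 2026.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Probabilistic sensitivity with optimal transport. Manuscript, n.d.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Global sensitivity analysis via optimal transport. *Management Science*, 71(5), 2025.

D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158:75–94, 1988.

M. Catalano and H. Lavenant. Measures of dependence based on Wasserstein distances. arXiv:2510.06034, 2025.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In *Advances in Neural Information Processing Systems*, 2024.

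F. Gamboa, A. Janon, T. Klein, and A. Lagnoux. Sensitivity analysis for multidimensional and functional outputs. *Electronic Journal of Statistics*, 8, 2014.

J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 92:052331, 2015.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134(1):165–197, 2006.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

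B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

J. Wiesel. Measuring association with Wasserstein distances. *Bernoulli*, 28(4):2816–2832, 2022.

V. Zolotov. Markov type constants, flat tori and Wasserstein spaces. arXiv:1610.04886, 2016.
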